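# LIMIT CYCLES OF THE PROXIMAL POINT METHOD WITH GENERICALLY WEIGHTED REMOTEST SET CONTROL FOR INCONSISTENT SEMIALGEBRAIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point method with weighted remotest set control for finitely many semialgebraic maximal monotone operators on $\mathbb R^d$ without a common zero. No strong monotonicity, smoothness or smallness of the steps is assumed. We prove that, for almost all weights, every bounded trajectory accumulates on a cycle. If, in addition, a periodic orbit with nonzero steps is determined by its control, then every bounded trajectory converges to a cycle, and bounded trajectories with small computational errors acquire a periodic control and stay near a cycle. This additional condition holds for almost all right-hand sides, and for semialgebraic convex sets after almost all rotations. In an infinite-dimensional Hilbert space the conclusions can fail for an open set of weights.

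**Keywords.** Computational errors; Inconsistent problem; Limit cycle; Monotone operator; Proximal point method; Remotest set control.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C25, 14P10.

## 1. Introduction

Remotest set control, which goes back to [1, 16], selects at each iteration the constraint that is violated most. Zaslavski [20] combined it with the proximal point method [19] without assuming that the operators have a common zero. He proved that if some point is close to all the zero sets and the errors are small, then one of the iterates is an approximate solution. In this paper we ask what the method does in the long run when there is no common zero.

For cyclic control the answer is classical. Cyclic projections onto closed convex sets, one of which is bounded, converge weakly to a cycle [10]; see also [3, 8]. For remotest set control the convergence theory mostly concerns consistent problems (see [7] and its references), and for inconsistent linear systems error horizons are known [12]. The difficulty is that the control depends discontinuously on the iterate.

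The closest results known to us concern piecewise contractions, which are typically asymptotically periodic in various settings [5, 9, 13, 18]. From these works, in particular [9], we take the idea of playing a small number of itineraries against exponential contraction. Resolvents, however, need not contract. They may be translations on open sets, and two orbits with the same control may keep their distance forever. Our main step, Lemma 2.4, shows that on a minimal invariant set monotonicity confines the loss of contraction to one of countably many subspaces, in which the steps take only finitely many values. It follows that the step lengths forget the starting point exponentially fast, even when the iterates do not.

Let $X$ be a real Hilbert space, and let $B(x,r)$ denote the closed ball with center $x$ and radius $r$. Fix $\bar c\in(0,1]$ and mappings $S_1,\dots,S_m:X\to X$. Put $A_i=I-S_i$ and $r_i(x)=\|A_ix\|$. We assume that
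$$\|S_ix-S_iy\|^2+\bar c\,\|A_ix-A_iy\|^2\le\|x-y\|^2,\qquad x,y\in X.\tag{1}$$
Equivalently,
$$2\langle A_ix-A_iy,x-y\rangle\ge(1+\bar c)\|A_ix-A_iy\|^2.\tag{2}$$
Thus $A_i$ is monotone and $2$-Lipschitz. The mappings satisfying (1) with $\bar c=1$ are exactly the resolvents $P_{c,T}=(I+cT)^{-1}$ of maximal monotone operators [15]. Projections relaxed by a parameter in $(0,2)$ also satisfy (1), with a suitable $\bar c$.

An *orbit* is a finite or infinite sequence $(x_k,i_k)$, $k=0,1,\dots$, with $x_{k+1}=S_{i_k}x_k$. Its *control* is $(i_k)$, and its *steps* are the vectors $A_{i_k}x_k$. Let $w\in(0,\infty)^m$ and $\delta\ge0$. A *$(w,\delta)$-trajectory* is a sequence $(x_k,i_k)$ such that
$$\|x_{k+1}-S_{i_k}x_k\|\le\delta,\qquad w_{i_k}r_{i_k}(x_k)\ge\max_jw_jr_j(x_k)-\delta.\tag{3}$$
It is infinite unless we say otherwise, and ties may be broken arbitrarily. For $\delta=0$ we speak of a *$w$-trajectory*. A periodic $w$-trajectory is a *$w$-cycle*.

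The weights fix the units in which violations are compared. Equal weights give the classical control. For $S_i=P_{c_i,T_i}$, the weights $w_i=1/c_i$ compare the norms of the vectors $c_i^{-1}A_ix\in T_i(S_ix)$.

Our positive results use the following assumption.

**(A)** $X=\mathbb R^d$, the mappings $S_i$ are semialgebraic and satisfy (1), and they have no common fixed point.

A resolvent is semialgebraic whenever the graph of its operator is. This covers monotone variational inequalities with polynomial mappings over closed convex semialgebraic sets, such as polyhedra and sets given by linear matrix inequalities. We also consider the following property.

**(U)** Two periodic orbits with the same control and with nonzero steps coincide.

Theorem 3.1 uses only (A). Theorem 3.2 gives convergence under (A) and (U), and Theorem 3.3 shows that (U) is typical. Theorem 3.5 and Example 3.6 show that these results extend neither to arbitrary resolvents in Hilbert spaces nor to all weights.

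## 2. Auxiliary Results

**Lemma 2.1.** *Two periodic orbits with the same control have the same steps, and hence differ by a constant vector. A periodic orbit with nonzero steps uses at least two indices. Every $p$-periodic sequence in $X$ satisfies*
$$\sum_{k<p}\langle x_k-x_{k+1},x_{k+1}\rangle=-\frac12\sum_{k<p}\|x_k-x_{k+1}\|^2.\tag{4}$$

*Proof.* The distance between the two orbits is nonincreasing and periodic, hence constant. By (1), their steps are equal. If a periodic orbit uses only one index, compare it with its shift: all its steps are equal, and their sum over a period is zero. To obtain (4), expand $\|x_{k+1}+(x_k-x_{k+1})\|^2$ and sum. $\square$

In the rest of this section we assume (A). Choose polynomial descriptions of the graphs of the $S_i$. Let $\mathbb K$ be the field of real numbers that are algebraic over the field generated by their coefficients. It is countable and real closed. A set or mapping is *definable* if it is semialgebraic with coefficients in $\mathbb K$. There are countably many definable sets. We identify a subspace $E$ with its orthogonal projection $P_E$.

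We use the following standard facts [4], which also hold with $\mathbb R$ in place of $\mathbb K$.

- First-order formulas involving definable sets describe definable sets, and a definable family of nonempty sets has a definable selection.
- A definable set has a finite partition into definable smooth manifolds. The partition can be chosen compatible with finitely many given definable sets, and so that finitely many given definable mappings are smooth on each piece.
- A nonempty definable set $W$ satisfies $\dim(\overline W\setminus W)<\dim W$.
- The coordinates of a definable point belong to $\mathbb K$.

A point $x$ of a definable set $W$ is *generic in $W$* if it lies in no definable set of smaller dimension. Every point is generic in some definable set.

**Lemma 2.2.** *Let $x$ be generic in $W$. Then $W$ is a smooth manifold near $x$, and every definable set containing $x$ contains a neighborhood of $x$ in $W$. If a definable mapping $g$ is defined at $x$, then $g|_W$ is smooth and of constant rank near $x$. If its derivative at $x$ is zero, then $g|_W$ is constant near $x$ and $g(x)$ is definable.*

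*Proof.* Partition $W$ as above, compatibly with the given set or mapping. The piece containing $x$ has dimension $\dim W$. For any other piece $W'$, the set $\overline{W'}\setminus W'$ has smaller dimension, so $x\notin\overline{W'}$. Hence $W$ coincides near $x$ with a single piece. This proves the assertions about sets and smoothness.

The points of this piece at which $g|_W$ has the same rank as at $x$ form a definable set, so the rank is constant near $x$. If the rank is zero, then $g$ is constant on the intersection of $W$ with a ball of rational center and radius containing $x$ in its interior. Its value there is definable. $\square$

For a word $u=(u_0,\dots,u_{N-1})$ and $y\in X$, let $y_0=y$ and $y_{k+1}=S_{u_k}y_k$. Put
$$S_uy=y_N,\qquad \Phi_u(y)=(A_{u_k}y_k)_{k<N}\in X^N.$$
The level sets of $A_i$ are convex, since $A_i$ is maximal monotone. Therefore the level set
$$\Phi_u^{-1}(a_0,\dots,a_{N-1})=\bigcap_{k<N}\big(A_{u_k}^{-1}(a_k)+a_0+\dots+a_{k-1}\big)$$
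is convex, and $S_u$ is a translation on it. Let $E_u(y)$ be the span of the differences of points in the level set of $\Phi_u$ through $y$. The mapping $E_u$ is definable and is constant on each level set of $\Phi_u$.

For a subspace $E$, let $D_E$ be the set of all vectors $P_EA_iy$ such that $A_i$ is constant on a neighborhood of $y$ in $y+E$. It is definable if $E$ is.

**Lemma 2.3.** *The set $D_E$ is finite.*

*Proof.* Otherwise there are an index $i$ and a unit vector $e\in E$ for which the corresponding numbers $\langle e,A_iy\rangle$ fill an interval. On a smaller interval we can select a smooth curve $y(\tau)$ and numbers $s(\tau)>0$ such that
$$\langle e,A_iy(\tau)\rangle=\tau,\qquad A_i\big(y(\tau)\pm s(\tau)e\big)=A_iy(\tau).$$
Monotonicity, applied to the points $y(\tau')$ and $y(\tau)\pm s(\tau)e$, gives
$$s(\tau)|\tau'-\tau|\le\langle A_iy(\tau')-A_iy(\tau),\,y(\tau')-y(\tau)\rangle\le2\|y(\tau')-y(\tau)\|^2.$$
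This is impossible as $\tau'\to\tau$. $\square$

A *gate* consists of a definable subspace $E$, a word $u$ of length $N$, a closed definable set $V$, a point $z\in\mathbb Q^d$, a rational number $\rho>0$ and an integer $L>N$ such that, with $\pi=I-P_E$,
$$\|\pi(y-y')\|\le L\,\|\Phi_u(y)-\Phi_u(y')\|,\qquad y,y'\in V.\tag{5}$$
There are countably many gates. A finite or infinite orbit *obeys* the gate if the following conditions hold.

(a) For every $k$, we have $\|x_k\|\le L$, $\ r_{i_k}(x_k)\ge1/L$ and $P_EA_{i_k}x_k\in D_E$.

(b) If $\|x_k-z\|<2\rho$ and $(i_k,\dots,i_{k+N-1})=u$, then $x_k\in V$.

(c) Every block of $L$ consecutive terms contains a *passage*, that is, $N$ consecutive terms whose control is $u$ and whose first point lies in $B(z,\rho)$.

These conditions are inherited by blocks of consecutive terms. For a fixed finite control, they are closed and definable conditions on $x_0$.

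Spaces of infinite sequences carry the product topology, and $\theta$ denotes the shift. A nonempty compact set $\Omega$ with $\theta\Omega\subset\Omega$ is *minimal* if no proper subset has these properties. The shifts of any element of a minimal set visit each nonempty relatively open subset with uniformly bounded gaps.

**Lemma 2.4.** *Let $\Omega$ be a minimal set of orbits whose points are uniformly bounded and whose steps are bounded away from zero. Then all the orbits in $\Omega$ obey one gate.*

*Proof.* Consider the pairs $(O,W)$ in which $O$ is a nonempty open subset of $\Omega$ and $W$ is a closed definable set containing the initial points of all orbits in $O$. Choose a pair with $\dim W$ minimal. For each closed definable set of smaller dimension, the orbits in $O$ that start in it form a relatively closed set with empty interior. By Baire's theorem, there is $\xi=(x_k,i_k)\in O$ such that $x=x_0$ is generic in $W$.

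Let $u^n=(i_0,\dots,i_{n-1})$. The subspaces $E_{u^n}(x)$ decrease, so they equal some $E$ for all $n\ge N$. Increase $N$ so that $O$ contains every orbit in $\Omega$ that starts sufficiently close to $x$ and whose control begins with $u:=u^N$. By minimality, there is an infinite set $R$ of times along which $\theta^n\xi\to\xi$. We may assume that, for every $n\in R$, the word $u$ begins at time $n$ and $x_n$ lies in a fixed neighborhood of $x$ in $W$ on which $E_u$ and $\Phi_u$ are smooth. All derivatives below are taken along $W$.

We claim that
$$DE_u(x)=0.\tag{6}$$
Let $n\in R$. The mapping $S_{u^n}$ translates the level set of $\Phi_{u^{n+N}}$ through $x$ into the level set of $\Phi_u$ through $x_n$. Hence $E\subset E_u(x_n)$. By continuity the dimensions agree for large $n\in R$, and then $E_u(x_n)=E$. For such $n$, the point $y=x$ satisfies the definable condition
$$S_{u^n}y\in W,\qquad E_u(S_{u^n}y)=E_u(y).$$
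By Lemma 2.2, so do all $y\in W$ near $x$. Take a tangent vector $v$ to $W$ at $x$, and put $v_k=DS_{u^k}(x)v$. For large $n\in R$, the vector $v_n$ is tangent to $W$ at $x_n$, and
$$DE_u(x)v=DE_u(x_n)v_n.\tag{7}$$
By (1),
$$\|v_{k+1}\|^2+\bar c\,\|v_k-v_{k+1}\|^2\le\|v_k\|^2.$$
Thus $(v_k)$ is bounded and $v_k-v_{k+1}\to0$. Consequently,
$$D\Phi_u(x_n)v_n=(v_{n+k}-v_{n+k+1})_{k<N}\to0\qquad(n\in R).$$
A subsequence of $(v_n)_{n\in R}$ therefore converges to a tangent vector $\bar v$ at $x$ with $D\Phi_u(x)\bar v=0$. By the constant rank theorem, $\bar v$ is tangent to a curve in $W$ on which $\Phi_u$ is constant. The mapping $E_u$ is constant on this curve, so $DE_u(x)\bar v=0$. Passing to the limit in (7), we obtain (6).

By (6) and Lemma 2.2, the subspace $E$ is definable, and $E_u(y)=E$ for all $y\in W$ near $x$. The constant rank theorem gives local coordinates $(s,t)$ on $W$ in which $\Phi_u$ is an immersion depending on $s$ alone. Points with the same $s$ lie in one level set of $\Phi_u$, so they differ by an element of $E$. Hence $\pi y$ is a smooth function of $s$ alone. Since an immersion is locally bi-Lipschitz, (5) holds on a neighborhood of $x$ in $W$ for all large $L$.

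Choose a small rational $\rho>0$ and $z\in\mathbb Q^d$ with $\|x-z\|<\rho$, and put $V=W\cap B(z,2\rho)$. Then (5) holds, and (b) follows from the choice of $N$. Condition (c) holds for large $L$ by minimality, and the bounds in (a) hold for large $L$ by assumption.

Finally, for $n>\max\{k,N\}$, the level set of $A_{i_k}$ through $x_k$ contains a translate of the level set of $\Phi_{u^n}$ through $x$. The latter set is convex and its differences span $E$. Taking a point of its relative interior, we see that $P_EA_{i_k}x_k\in D_E$. The set $D_E$ is finite and the shifts of $\xi$ are dense in $\Omega$, so this inclusion holds for every orbit in $\Omega$. $\square$

**Lemma 2.5.** *For every gate there are $\sigma,C>0$ and $\lambda\in(0,1)$ with the following property. If two orbits $(x_k,i_k)_{k=0}^n$ and $(y_k,i_k)_{k=0}^n$ obey the gate and $\|x_0-y_0\|\le\sigma$, then*
$$|r_{i_n}(x_n)-r_{i_n}(y_n)|\le C\lambda^n\|x_0-y_0\|.$$

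*Proof.* Choose $\sigma<\rho$ so that distinct points of $D_E$ are more than $2\sigma$ apart. Put $h_k=x_k-y_k$ and $e_k=A_{i_k}x_k-A_{i_k}y_k$. Then $\|h_k\|\le\sigma$ and $\|e_k\|\le2\sigma$, so (a) gives $P_Ee_k=0$. Thus $P_Eh_k$ is constant, and (1) yields
$$\|\pi h_{k+1}\|^2+\bar c\,\|e_k\|^2\le\|\pi h_k\|^2.\tag{8}$$
If a passage of the first orbit begins at time $k$, then $x_k,y_k\in V$ by (b). Summing (8) over the passage and using (5), we get
$$\|\pi h_{k+N}\|^2\le(1-\bar cL^{-2})\|\pi h_k\|^2.$$
By (c), it follows that $\|\pi h_n\|^2\le(1-\bar cL^{-2})^{\lfloor n/L\rfloor}\|h_0\|^2$. It remains to note that (2) and $P_Ee_n=0$ imply $\|e_n\|\le2\|\pi h_n\|$. $\square$

Let $\mathcal N_0$ be the set of weights such that $w_j/w_i\in\mathbb K$ for some $i\ne j$. It is contained in countably many hyperplanes.

**Lemma 2.6.** *Fix a gate. The set of weights $w$ for which some $w$-trajectory obeys the gate and has a control that is not eventually periodic has Hausdorff dimension at most $m-1$.*

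*Proof.* Call a word *$w$-admissible from $y$* if the finite orbit from $y$ with this control is a $w$-trajectory and obeys the gate. This is a closed condition on $(y,w)$. In this proof $u$ denotes an arbitrary word, and $|u|$ is its length. For a given pair $i\ne j$, put
$$\varphi_u(y)=r_i(S_uy)/r_j(S_uy).$$
If both $ui$ and $uj$ are $w$-admissible from $y$, then $\varphi_u(y)=w_j/w_i$. By Lemma 2.5 and (a), there is a constant $C'$ such that
$$|\varphi_u(y)-\varphi_u(y')|\le C'\lambda^{|u|}\|y-y'\|\tag{9}$$
whenever $\|y-y'\|\le\sigma$ and the four orbits from $y,y'$ with controls $ui,uj$ obey the gate. Fix $w^0\notin\mathcal N_0$ and $\gamma>0$.

*Step 1. For each $x$, the number of words of length $n$ that are $w^0$-admissible from $x$ is bounded in $n$.*

Otherwise the tree of these words has infinitely many branching nodes. Then, for some $i\ne j$, there are infinitely many words $u$ such that $ui$ and $uj$ are both $w^0$-admissible from $x$. Fix one of them, $u'$, and a definable set $W$ in which $x$ is generic.

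For each of these words $u$, Lemma 2.2 gives a neighborhood of $x$ in $W$ on which $\varphi_u=\varphi_{u'}$, and from whose points the orbits with controls $ui,uj$ obey the gate. By (9), the derivative of $\varphi_{u'}|_W$ at $x$ has norm at most $C'\lambda^{|u|}$. Since $|u|$ is unbounded, this derivative is zero. Lemma 2.2 now gives $w^0_j/w^0_i=\varphi_{u'}(x)\in\mathbb K$, a contradiction.

*Step 2. Counting words for weights near $w^0$.* The argument follows the passage from multiplicity to entropy for piecewise isometries [6].

For each $x\in B(0,L)$, choose $n(x)\ge1$ so that at most $e^{\gamma n(x)}$ words of length $n(x)$ are $w^0$-admissible from $x$. By closedness, no other word of this length is admissible for $(y,w)$ near $(x,w^0)$. Compactness gives an open neighborhood $\mathcal U$ of $w^0$, a number $\sigma'\in(0,\sigma]$ and an integer $\ell$ with the following property. For every set $Y$ of diameter at most $\sigma'$, there is $n\in[1,\ell]$ such that at most $e^{\gamma n}$ words of length $n$ are admissible from points of $Y$ for weights in $\mathcal U$.

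Each image $S_uY$ again has diameter at most $\sigma'$. By induction, for every $n$ the number of such words of length $n$ is at most $m^\ell e^{\gamma n}$.

*Step 3. The exceptional ratios.*

For $i\ne j$, let $H_{ij}^n$ be the set of values $\varphi_u(y)$ such that $|u|=n$ and both $ui$ and $uj$ are $w$-admissible from $y$ for some $w\in\mathcal U$. These sets decrease with $n$. Cover $B(0,L)$ by finitely many sets of diameter at most $\sigma'$. By Step 2 and (9), the set $H^n_{ij}$ is covered by $O(e^{\gamma n})$ intervals of length $O(\lambda^n)$. Hence $H_{ij}=\bigcap_nH^n_{ij}$ has Hausdorff dimension at most $\gamma/\log(1/\lambda)$.

Suppose that $w\in\mathcal U$ and that a $w$-trajectory $(x_k,i_k)$ obeys the gate and has a control that is not eventually periodic. Fix $n$ and $\eta>0$. By the pigeonhole principle, there are times $k<l$ at which the same word of length $n$ begins and for which $\|x_k-x_l\|\le\eta$. There is a first $s$ with $i_{k+s}\ne i_{l+s}$, and $s\ge n$. The blocks of $n+1$ terms beginning at the times $k+s-n$ and $l+s-n$ have controls $ui$ and $uj$ with $i\ne j$. By (1), their initial points are at most $\eta$ apart.

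Let $\eta\to0$ along a sequence for which $u,i,j$ are fixed and the initial points converge. We obtain $w_j/w_i\in H^n_{ij}$. One pair serves infinitely many $n$, so $w_j/w_i\in H_{ij}$ for some $i\ne j$.

Thus the weights in question that lie in $\mathcal U$ form a set of dimension at most $m-1+\gamma/\log(1/\lambda)$. Countably many neighborhoods $\mathcal U$ cover the complement of $\mathcal N_0$. Since $\gamma$ is arbitrary and $\lambda$ depends only on the gate, the lemma follows. $\square$

## 3. The Main Results

In [20] the zero sets are required to lie close to one point. Here the inconsistency may have any size. Under assumption (A), let $\mathcal N$ be the union of $\mathcal N_0$ and the sets of Lemma 2.6 for all gates. This is a countable union, so
$$\dim_H\mathcal N\le m-1.$$
In particular, $\mathcal N$ is a Lebesgue null subset of $(0,\infty)^m$. It does not depend on the starting point or on the breaking of ties.

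**Theorem 3.1.** *Assume (A), and let $w\notin\mathcal N$. Then every bounded $w$-trajectory has a sequence of shifts that converges to a $w$-cycle.*

*Moreover, for all $M,\varepsilon>0$ there are $\delta>0$, a natural number $n_0$ and finitely many $w$-cycles with the following property. For each $(w,\delta)$-trajectory $(x_k,i_k)$ in $B(0,M)$, there are $q\le n_0$ and one of these cycles $(y_l,j_l)$, of period $p$, such that*
$$i_{q+l}=j_l,\qquad\|x_{q+l}-y_l\|<\varepsilon\tag{10}$$
*for all integers $l\in[0,p/\varepsilon]$.*

*Proof.* The limit points of the shifts of a bounded $w$-trajectory form a nonempty compact invariant set of $w$-trajectories. It contains a minimal set $\Omega$. There is no common fixed point, so $\max_jw_jr_j$ has a positive minimum on every ball. Hence the steps in $\Omega$ are bounded away from zero. By Lemmas 2.4 and 2.6, the set $\Omega$ contains a trajectory $(y_l,j_l)$ whose control has some period $p$.

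By (1), the sequence $\|y_{l+p}-y_l\|$ is nonincreasing. By minimality it returns arbitrarily close to its initial value at arbitrarily late times, so it is constant. By (1) again, the vector $y_{l+p}-y_l$ is constant. It is zero because the trajectory is bounded. Thus $(y_l,j_l)$ is a $w$-cycle.

For a cycle and a time $q$, condition (10) for $l\le p/\varepsilon$ defines an open set of sequences. We have shown that these sets cover the compact set of $w$-trajectories in $B(0,M)$. Choose a finite subcover. The sets of $(w,\delta)$-trajectories in $B(0,M)$ are compact, and they decrease to the set of $w$-trajectories as $\delta\downarrow0$. Therefore the same finite family covers them for small $\delta$. $\square$

**Theorem 3.2.** *Assume (A) and (U), and let $w\notin\mathcal N$. Then every ball contains only finitely many $w$-cycles, and every bounded $w$-trajectory has an eventually periodic control and converges to a $w$-cycle.*

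*Moreover, for all $M,\varepsilon>0$ there are $\delta>0$ and a natural number $n_0$ with the following property. For each $(w,\delta)$-trajectory in $B(0,M)$, there are $q\le n_0$ and a $w$-cycle for which (10) holds for all $l\ge0$.*

*Proof.* Let $(y_l,j_l)$ be a $w$-cycle of period $p$, and let $u=(j_0,\dots,j_{p-1})$. Its steps are nonzero. By (U) and Lemma 2.1, the point $y_0$ is the only fixed point of $S_u$. Hence it is definable, and all the numbers $r_j(y_l)$ belong to $\mathbb K$. Since $w\notin\mathcal N_0$, the index $j_l$ is the only maximizer of $w_jr_j(y_l)$. Therefore there is $\eta\in(0,\varepsilon/2)$ such that, for small $\delta$, rule (3) selects $j_l$ at every point of $B(y_l,2\eta)$.

If $\|S_ux-y_0\|=\|x-y_0\|$, then by (1) the orbits from $x$ and $y_0$ with control $u$ have the same steps. Then $S_ux=x$, and so $x=y_0$. Consequently,
$$\eta':=\max\{\|S_ux-y_0\|:\ x\in B(y_0,\eta)\}<\eta.$$
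Let $\delta$ be small as above, with $p\delta\le\eta-\eta'$, and suppose that a $(w,\delta)$-trajectory satisfies $x_q\in B(y_0,\eta)$. By induction on $l\le p$, we have
$$\|x_{q+l}-y_l\|\le\eta+l\delta\le2\eta,\qquad i_{q+l}=j_l.$$
Also $\|x_{q+p}-S_ux_q\|\le p\delta$, so $x_{q+p}\in B(y_0,\eta)$. Repeating the argument, we obtain (10) for all $l\ge0$.

By Theorem 3.1, the open conditions $\|x_q-y_0\|<\eta$, taken over all times and all cycles with their own $\eta$, cover the $w$-trajectories in $B(0,M)$. As in the preceding proof, finitely many of them cover the $(w,\delta)$-trajectories in $B(0,M)$ for small $\delta$. Decrease $\delta$ so that it serves each of these finitely many cycles. This proves the second assertion.

A $w$-cycle in $B(0,M)$ eventually has the control of one of these cycles, so by (U) it is a shift of that cycle. This gives finiteness. Finally, for every $\varepsilon>0$, a bounded $w$-trajectory eventually follows some cycle within $\varepsilon$ and with the same control. By (U), this cycle does not depend on $\varepsilon$, up to the corresponding shift. This gives convergence. $\square$

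**Theorem 3.3.** *Let $X=\mathbb R^d$, let $T_1,\dots,T_m$ be semialgebraic maximal monotone operators, and let $c_1,\dots,c_m>0$. Property (U) holds in each of the following cases.*

(i) *$S_i=P_{c_i,T_i}$, and every $T_i$, with at most one exception, is strictly monotone or is the normal cone operator of a strictly convex closed set.*

(ii) *$S_i=P_{c_i,T_i-b_i}$, where $(b_1,\dots,b_m)$ lies outside a Lebesgue null subset of $X^m$.*

(iii) *$S_i$ is the projection onto $Q_iC_i+b_i$. Here the $C_i$ are given nonempty closed convex semialgebraic sets, the $b_i$ are arbitrary, and $(Q_1,\dots,Q_m)$ lies outside a Haar null subset of $O(d)^m$ that depends only on the $C_i$.*

*Proof.* By Lemma 2.1, if (U) fails, then there are two periodic orbits with the same control and the same nonzero steps $a_k$ that differ by a vector $v\ne0$.

(i) For every $k$, the vector $a_k/c_{i_k}$ belongs to both $T_{i_k}(x_{k+1})$ and $T_{i_k}(x_{k+1}+v)$. This is impossible for an operator of either of the two stated kinds. At least two indices occur, so we have a contradiction.

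(ii) Fix $(b_i)$ and a word $(i_0,\dots,i_{p-1})$. For $\beta\in X$, consider the $p$-periodic orbits with this control for the right-hand sides $b_i+\beta$. Let $F(\beta)$ be the set of the sums $\sum_{k<p}c_{i_k}x_{k+1}$ over these orbits. Each of the orbits satisfies
$$c_{i_k}^{-1}(x_k-x_{k+1})+b_{i_k}+\beta\in T_{i_k}(x_{k+1}).$$
Let $(h_k)$ be the difference of two such orbits, belonging to $\beta$ and $\beta'$. Monotonicity and (4) give
$$\Big\langle\beta-\beta',\sum_{k<p}c_{i_k}h_{k+1}\Big\rangle\ge\frac12\sum_{k<p}\|h_k-h_{k+1}\|^2\ge0.$$
Thus $F$ is monotone. A monotone operator on $\mathbb R^d$ has more than one value only on a null set [2]. Two orbits that differ by $v\ne0$ give different values of $F$.

Hence the semialgebraic set of right-hand sides for which this word violates (U) meets every translate of the diagonal of $X^m$ in a null set. By Fubini's theorem it is null. There are countably many words, so (ii) follows.

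(iii) Let $C$ be a closed convex semialgebraic set. Denote by $\Gamma$ the set of pairs $(e,a)$ such that $\|e\|=1$ and $a$ is an outer normal to $C$ at both ends of some nondegenerate segment in $C$ parallel to $e$. For such pairs, $\langle a,e\rangle=0$. We claim that the unit sphere has a finite partition into smooth semialgebraic manifolds $Z$ such that
$$a\perp\operatorname{Tan}_eZ\quad\text{whenever }e\in Z\text{ and }(e,a)\in\Gamma,\tag{11}$$
where $\operatorname{Tan}_eZ$ is the tangent space.

Let $Z$ be any semialgebraic submanifold of the sphere, and suppose that (11) fails on a nonempty open subset of $Z$. On a smaller open subset, select smooth functions $a(e)$, $y(e)$ and $s(e)>0$ such that $a(e)$ violates (11) and is normal to $C$ at $y(e)$ and at $y(e)+s(e)e$. Fix $e$, and let $\bar y$ be either of these two points. The function
$$e'\mapsto\langle a(e'),\,y(e')-\bar y\rangle$$
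is nonnegative and vanishes at $e$, so its derivative at $e$ is zero. Subtracting the two derivatives, we get $\langle Da(e)h,e\rangle=0$ for all $h\in\operatorname{Tan}_eZ$. Differentiation of $\langle a(e),e\rangle=0$ now gives $\langle a(e),h\rangle=0$, a contradiction. Thus (11) fails only on a semialgebraic subset of smaller dimension. Remove its closure from $Z$, partition the removed part into manifolds, and repeat. This proves the claim.

Take such a partition for every $C_i$, and choose one piece $Z_i$ from each. The mapping $(Q_i,e_i)_i\mapsto(Q_ie_i)_i$ is a submersion from $O(d)^m\times\prod_iZ_i$ to the product of $m$ spheres. By the parametric transversality theorem [11], for almost all $(Q_i)$ the manifold $\prod_iQ_iZ_i$ is transversal to the diagonal, for each of the finitely many choices of pieces. This means that, at a common point $e$ of the manifolds $Q_iZ_i$, the sum of their normal spaces $N_i\subset e^\perp$ is direct.

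Suppose that (U) fails for such $(Q_i)$. Put $e=v/\|v\|$, and choose the pieces with $e\in Q_iZ_i$. By (11), we have $a_k\in N_{i_k}$. The steps in one period sum to zero. Since the sum of the $N_i$ is direct, the steps with any given index also sum to zero. Choose $z_i\in Q_iC_i+b_i$. By (4),
$$0\le\sum_{k<p}\langle a_k,x_{k+1}-z_{i_k}\rangle=\sum_{k<p}\langle a_k,x_{k+1}\rangle=-\frac12\sum_{k<p}\|a_k\|^2.$$
This contradicts $a_k\ne0$. $\square$

**Remark 3.4.** Boundedness is automatic if every $S_i$ has a fixed point $z_i$ and one $S_i$ has bounded range. This is the case for projections when one of the sets is bounded. Indeed, (1) gives
$$\|S_ix\|^2\le\|x\|^2-\bar c\,r_i(x)^2+2\|z_i\|\,r_i(x).$$
For $\delta\le1$ and large $\|x\|$, any index selected by (3) satisfies $r_i(x)\ge\kappa\|x\|$ with a constant $\kappa>0$, and hence $\|S_ix\|\le\|x\|-1$. Thus the $(w,\delta)$-trajectories that start in a given ball remain in a larger ball.

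The next result shows that (1) and (U) alone do not suffice, even for typical weights.

**Theorem 3.5.** *On a separable infinite-dimensional Hilbert space there are five resolvents with the following properties. Each has a fixed point, they have no common fixed point, and (U) holds. For every $w$ in a neighborhood of $(1,\dots,1)$, there is a bounded $w$-trajectory along which no tie occurs and whose control never repeats a word ten times in succession.*

*Proof.* The control will encode the weights, and the operators will read them from the iterate.

*Step 1. The operators.* Let
$$G=\{z\in\mathbb C:\ |\operatorname{Im}z|<1-\operatorname{Re}z<1/4\}.$$
Regard $H=L^2(G;\mathbb C)$ as a real Hilbert space, and put $X=H\times\mathbb R$ and $|f|_*=\|(1-z)f\|$. For $z\in G$,
$$|2z-1|^2+|1-z|^2\le1,\qquad|1-z|\le2(1-|z|).\tag{12}$$
Let $\phi_1,\dots,\phi_4:H\to\mathbb R$ be $1$-Lipschitz with respect to $|\cdot|_*$; they will be chosen in Step 4. Define
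$$S_j(f,s)=\Big(zf+j(1-z),\ \frac{s+\phi_j(f)}2\Big)\quad(j=1,\dots,4),\qquad S_5(f,s)=(f,0).$$
By (12), each $2S_j-I$ is nonexpansive, so (1) holds with $\bar c=1$. For $j\le4$, the only fixed point of $S_j$ is $(j,\phi_j(j))$. Hence there is no common fixed point. If two points have equal steps under some $S_j$ with $j\le4$, then they coincide. By Lemma 2.1, property (U) holds.

*Step 2. The control.* For $t\in[0,1)^4$, let $d_0,d_1,\dots$ be the interleaved binary digits of its coordinates. For $k\in\mathbb Z$, write $3k+1=2^l(2n+1)$ with $n\in\mathbb Z$, and put
$$\sigma_k(t)=1+(l\bmod2)+2d_{\,n\bmod4^l}\in\{1,2,3,4\}.$$
Suppose that
$$\sigma_{k-h}(t)=\sigma_{k'-h}(t'),\qquad h=1,\dots,a.\tag{13}$$
We claim that
$$a\ge2^{s+1}\quad\Longrightarrow\quad k\equiv k'\pmod{2^s}.\tag{14}$$
Otherwise $k-k'$ has $2$-adic valuation $e<s$. For some positive $h\le2^{e+2}\le a$, the number $3(k-h)+1$ has valuation $e+1$. Then $3(k'-h)+1$ has valuation $e$, which contradicts (13).

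If $a\ge2^{3l+2}$, then $k\equiv k'\pmod{2^{3l+1}}$, and the numbers $3(k-h)+1$ run through all residues modulo $2^{3l+1}$. Hence the first $4^l$ digits of $t$ and $t'$ agree. This has two consequences. First, with absolute constants $c,C>0$,
$$\|t-t'\|_\infty\le C\exp(-ca^{2/3}).\tag{15}$$
Second, if $a$ exceeds a bound depending only on $k$, then $\sigma_k(t)=\sigma_{k'}(t')$.

We also note that $\sigma(t)$ never repeats a word five times in succession. For a word of length $p$, such a repetition would contradict (14) with $k-k'=p$, $a=4p$ and $p<2^s\le2p$.

*Step 3. The iterates.* Put
$$f_k(t)=(1-z)\sum_{h\ge1}\sigma_{k-h}(t)z^{h-1}.$$
By (12), we have $|f_k(t)|\le8$ on $G$. Moreover, $f_{k+1}(t)=zf_k(t)+\sigma_k(t)(1-z)$.

If (13) holds for every $a$, then $t=t'$. Otherwise let $a\ge0$ be the largest integer for which it holds. Then
$$f_k(t)-f_{k'}(t')=(1-z)z^ag(z),$$
where $g$ is analytic in the unit disc, $|g(0)|\ge1$ and $|g(z)|\le3/(1-|z|)$.

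We bound $g$ from below by the device of Nazarov and Peres [17]. Let $J=\lceil\sqrt a\,\rceil+7$, and consider the product of $g(\omega z)$ over all roots of $\omega^{16J}=1$. By the maximum principle, it has modulus at least $1$ at some point of the circle $|z|=1-1/J$. There every factor has modulus at most $3J$. Hence this circle contains a point $z_*$ with
$$|\arg z_*|\le\pi/(16J),\qquad|g(z_*)|\ge(3J)^{-16J}.$$
The disc of radius $1/(4J)$ about $z_*$ lies in $G$. The mean value inequality for the analytic function $(1-z)^2z^ag(z)$ gives
$$|f_k(t)-f_{k'}(t')|_*\ge\frac{(1-1/J)^a}{4J^3(3J)^{16J}}\ge\exp\big(-C(1+a)^{3/5}\big).\tag{16}$$

By (15) and (16), the parameter $t$ is a well-defined $|\cdot|_*$-Lipschitz function on the set $Y$ of all the points $f_k(t)$. Let $Y_j$ be the set of the points $f_k(t)$ with $\sigma_k(t)=j$. By (16) and the second consequence in Step 2,
$$\operatorname{dist}_*(f_k(t),Y_j)>0\quad\text{if }j\ne\sigma_k(t).\tag{17}$$

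*Step 4. The functions $\phi_j$.* Define on $Y$
$$\psi_j(f_k(t))=2\Big(R^2\big(1+\eta(t_j-\tfrac12)\big)^2-|f_k(t)-j|_*^2\Big)^{1/2}.$$
Choose $R$ large and then $\eta>0$ small. Both the $|\cdot|_*$-Lipschitz constant of $\psi_j$ and $\sup|\psi_j-2R|$ are $O(R\eta+1/R)$, so we may assume that they are at most $1/2$. Extend $\psi_j$ to $H$ with the same two bounds, by McShane's formula and truncation. Put
$$\phi_j(f)=\psi_j(f)-\tfrac12\min\{1,\operatorname{dist}_*(f,Y_j)\}.$$

The weights with $w_j=(1+\eta(t_j-\frac12))^{-1}$ for $j\le4$ and $|w_5-1|<\eta$ fill a neighborhood of $(1,\dots,1)$. Fix such a weight. At the point $(f_k(t),0)$ we have $r_5=0$ and $w_jr_j\le R$ for $j\le4$. By (17), equality holds exactly for $j=\sigma_k(t)$. The next point is $(f_{k+1}(t),s)$ with $|s-R|\le1$. There $r_5\ge R-1$, while $r_j\le R/2+O(1)$ for $j\le4$. Hence the index $5$ is selected without a tie, and it leads to $(f_{k+1}(t),0)$.

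Thus the trajectory from $(f_0(t),0)$ is bounded and has the control $\sigma_0(t),5,\sigma_1(t),5,\dots$. Ten successive copies of a word in this control would give five successive copies of a word in $\sigma(t)$, which Step 2 excludes. $\square$

Finally, the exceptional set $\mathcal N$ cannot be omitted, and it may contain the equal weights. The following example realizes a contracted rotation (see [14]) by projections.

**Example 3.6.** Let $\alpha\in(0,1)$ be irrational, and put
$$\sigma_k=\lfloor(k+1)\alpha\rfloor-\lfloor k\alpha\rfloor,\qquad s_k=\sum_{h\ge1}2^{-h}\sigma_{k-h}\in[0,1].$$
Then $s_{k+1}=(s_k+\sigma_k)/2$. Summation by parts gives $s_k=\psi(k\alpha-\lfloor k\alpha\rfloor)$, where
$$\psi(\vartheta)=-\sum_{h\ge1}2^{-h-1}\lfloor\vartheta-h\alpha\rfloor$$
is strictly decreasing on $[0,1)$. Put $\tau=\psi(1-\alpha)=s_{-1}$. For $k\ge0$ we have $s_k<\tau$ if $\sigma_k=1$, and $s_k>\tau$ if $\sigma_k=0$.

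Consider the projections onto the following lines in $\mathbb R^3$, each parametrized by $a\in\mathbb R$:
$$C_1=\{(a,a,2)\},\qquad C_2=\{(1+a,-a,\sqrt{\tau+7/2}\,)\},\qquad C_3=\{(a,0,0)\}.$$
They satisfy (A). No two of the lines are parallel, so (U) follows from Lemma 2.1. For $x=(s,0,0)$ with $s\in[0,1]$,
$$\operatorname{dist}(x,C_2)^2-\operatorname{dist}(x,C_1)^2=\tau-s.$$
After the projection onto $C_1$ or $C_2$, the distance to $C_3$ exceeds $1$ and the distance to the remaining line is less than $1$. The projection onto $C_3$ then gives $(s/2,0,0)$ or $((s+1)/2,0,0)$, respectively.

Hence, for equal weights, the trajectory from $(s_0,0,0)$ has the control $1+\sigma_0,\,3,\,1+\sigma_1,\,3,\dots$. The index $2$ has the irrational frequency $\alpha/2$, so this control is not eventually periodic.

Our proofs give no explicit values of $\delta$ and $n_0$. They also leave open whether, without (U), every bounded trajectory converges to a cycle for almost all weights.
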